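# On the Optimal Parallel Complexity of Training Neural SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a sequential stochastic simulator, such as a neural stochastic differential equation (SDE), involves two nested sequential loops: about $T=L\Delta/\epsilon^2$ iterations of stochastic gradient descent (SGD), each containing $H$ simulation steps. Delayed multilevel Monte Carlo improves on the product $HT$ when the smoothness constants of the level differences decay, but it leaves open how far the product can be reduced. We answer this question, up to logarithmic factors, for smooth simulators that are stable in mean square. This class allows degenerate diffusions that depend on both the state and the parameter. Apart from one initial simulation, the optimal number of parallel rounds is

$$\tilde\Theta\Big(T\,\min\Big\{H,\ 1+\sqrt{\kappa G\epsilon V^{1/q}/L}\Big\}\Big).$$

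Here $\kappa$ is the total curvature of the simulator, $G$ and $q$ are the scale and tail exponent of its parameter sensitivity, and $V$ is a relative gradient variance. The upper bound recycles sample paths and uses stale gradients on the paths that are slow to recompute. The lower bound holds for every randomized algorithm. It shows that the gradient variance affects the parallel complexity however large the batch is.

## 1 Introduction

This paper asks how many sequential network evaluations are needed to train a neural SDE. With enough processors, independent sample paths cost no extra time. Two sequential loops remain, one over the SGD iterations and one over the time steps of each path.

The multilevel Monte Carlo (MLMC) method [2, 3] reduces the work of an iteration, but its finest level still has all $H$ steps. Ishikawa [1] identified this bottleneck and proposed delayed MLMC, which refreshes the fine levels rarely. That analysis treats each simulation as a sequential black box. It also assumes that the smoothness constants of the level differences decay geometrically, and it gives no lower bound.

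We let the algorithm evaluate individual steps of the simulator, and we determine the optimal parallel complexity without any decay assumption. Three conclusions follow.

1. An SGD iteration needs a number of rounds that grows only as the square root of the total curvature. The discretization level enters only through logarithms. This holds even though multiplicative noise makes individual paths expand.
2. A large batch does not remove the effect of the variance $M$. Rare paths with high sensitivity can carry the gradient signal, and these paths are slow to recompute. When the sensitivity has the tail that mean-square stability provides, the optimal complexity grows like $M^{1/4}$.
3. If the sample gradients are Lipschitz in mean square, delay removes this effect. As in [1], the expensive part of the gradient is allowed to be stale. Here the expensive part is a random set of paths.

The closest algorithmic work concerns parallel Newton methods for nonlinear recurrences [4, 8]. They converge in at most $H$ iterations [5], and faster under bounds on products of Jacobians that hold for all sequences of states [6]. Such bounds deteriorate for SDEs. For example, for $dS=\sin(S)\,dB$ on $[0,1]$, the largest product is $\prod_h(1+|\Delta B_h|)=e^{\Theta(\sqrt H)}$. Our iterates are adapted to the noise, so martingale estimates can replace these bounds. We know of no earlier matching lower bound for training in this model. Appendix A credits the techniques that we build on.

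## 2 Background on Sequential Stochastic Simulation

Let $\xi=(\xi_1,\dots,\xi_H)$ have independent components, and let $\mathcal F_h$ be generated by $\xi_1,\dots,\xi_h$. For a parameter $x\in\mathbb R^m$, the simulator and the objective are

$$S_0=0,\qquad S_h(x)=\Phi_h(S_{h-1}(x),x,\xi_h)\in\mathbb R^n,$$
$$\hat F(x,\xi)=g(S(x),x,\xi),\qquad F(x)=\mathbb E\hat F(x,\xi).$$

The maps $\Phi_h$ and $g$ are continuously differentiable in the state and the parameter. We omit the arguments $x$ and $\xi_h$ when they are clear.

We write $|\cdot|$ for the Euclidean norm, $|z|_\infty=\max_h|z_h|$ for a path, and $\|\cdot\|_2$ for the root mean square. The letters $C,c$ denote positive universal constants, and $C_q,c_q$ may depend on $q$.

A *query* evaluates one $\Phi_h$, or $g$, at arguments chosen by the algorithm. It returns the value and the Jacobians in the state and the parameter. A *round* is a batch of simultaneous queries, and the *parallel complexity* is the number of rounds. For a neural SDE, a round is one batched evaluation of the networks.

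**Assumption 1 (Mean-Square Stability).** For all $h,x,u,v$,
$$\|\Phi_h(u)-\Phi_h(v)\|_2\le|u-v|.$$

**Assumption 2 (Bounded Curvature).** For all $h,x,u,e$, the state Jacobian $A=D\Phi_h(u)$ and the remainder $\rho=\Phi_h(u+e)-\Phi_h(u)-Ae$ satisfy
$$|\mathbb E[A^\top\rho]|\le\frac{\kappa}{2H}|e|^2,\qquad \mathbb E|\rho|^2\le\frac\kappa H|e|^3 .$$

**Assumption 3 (Tail of the Sensitivity).** There are $G>0$ and $q\in[2,\infty]$ such that, for all $x,x'$ and $\lambda\ge1$,
$$\mathbb P\big(|S(x)-S(x')|_\infty>\lambda G|x-x'|\big)\le\lambda^{-q}.$$
For $q=\infty$, the right-hand side is read as zero.

A deterministic nonexpansive step with a $(\kappa/H)$-Lipschitz Jacobian satisfies Assumption 2, because $|\rho|\le\min\{2|e|,\kappa|e|^2/(2H)\}$. Section 5 verifies all three assumptions for Euler schemes, with constants that stay bounded as the step size tends to zero.

## 3 Delayed Path Recycling for SGD

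The basic operation converts a path at parameter $x$ into the path at $x'$ driven by the same noise. Fix a tolerance $\eta>0$. A *certified prefix* for $x$ is a pair $(z,\tau)$ such that $\tau\le H$ is a stopping time, $z_h1\{h\le\tau\}$ is $\mathcal F_h$-measurable, $z_0=0$, and
$$|z_h-\Phi_h(z_{h-1},x,\xi_h)|\le\eta\qquad(1\le h\le\tau).$$
We call $\tau$ the *front*. The prefix is *complete* if $\tau=H$.

Algorithm 1 places many rows between $x$ and $x'$. Each row extends its prefix by Newton's method, starting from the nearest earlier row that is available. The algorithm does not need to know where the sensitivity is large.

> **Algorithm 1: Transfer of a path from $x$ to $x'$**
>
> Row $k\in\{0,\dots,\bar k\}$ has parameter $x^k=x+(k/\bar k)(x'-x)$ and prefix $(z^k,\tau^k)$. Row $0$ is the input. The other rows start with $\tau^k=0$.
>
> Repeat for $P$ phases. In each phase, every row $k\ge1$ with $\tau:=\tau^k<H$ does the following in parallel, at parameter $x^k$.
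>
> 1. For $h>\tau$, set $y^0_h=z^{k'}_h$, where $k'<k$ is the largest index with $\tau^{k'}\ge h$. If there is none, set $y_h^0=0$. Set $y^j_\tau=z^k_\tau$ for all $j$.
> 2. For $j=0,\dots,J-1$, query along $y^j$ and solve
> $$y^{j+1}_h=\Phi_h(y^j_{h-1})+D\Phi_h(y^j_{h-1})(y^{j+1}_{h-1}-y^j_{h-1}),\qquad h>\tau .$$
> 3. Query along $y^J$. Let $\tau'$ be the first $h>\tau$ with $|y^J_h-\Phi_h(y^J_{h-1})|>\eta$, or $H$ if there is none.
> 4. Append $y^J_h$ for $\tau<h<\tau'$, followed by $\Phi_{\tau'}(y^J_{\tau'-1})$. Set $\tau^k=\tau'$.
>
> Return row $\bar k$.

A phase takes $J+1$ rounds. The recursion in step 2 is affine, so a parallel scan solves it with $O(\log H)$ layers of matrix products. The computation between rounds therefore has polylogarithmic depth.

Everything computed at position $h$ depends only on $\xi_1,\dots,\xi_h$. By induction over the phases, every row is always a certified prefix.

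SGD needs fresh noise in each iteration. We simulate each sample ahead of time at an old parameter, and then move it toward the current parameter through delays that halve. Put
$$I=\lceil\log_2H\rceil+1,\qquad x_t^{(i)}=x_{\max\{t+1-2^i,\,0\}}\quad(0\le i\le I),$$
so that $x_t^{(0)}=x_t$.

Let $\Gamma(z,x,\xi)$ be the result of backpropagation when all derivatives are evaluated along a path $z$. It takes one round and one scan, and $\Gamma(S(x),x,\xi)=\nabla\hat F(x,\xi)$.

> **Algorithm 2: SGD with delayed path recycling**
>
> All iterations last the same number of rounds. Each iteration $t=0,\dots,T-1$ has its own $N$ independent noise samples, processed as follows.
>
> 1. At the start of iteration $t+1-2^I$, begin a sequential simulation at $x_t^{(I)}$.
> 2. For $i=I-1,\dots,0$, at the start of iteration $t+1-2^i$, begin a transfer from $x_t^{(i+1)}$ to $x_t^{(i)}$. Stop after the first transfer that returns an incomplete prefix.
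> 3. In the last round of iteration $t$, evaluate $\Gamma$ on the last complete path, at that path's parameter.
>
> Let $g_t$ be the average of the $N$ results. Set $x_{t+1}=x_t-\alpha g_t/|g_t|$, with no move if $g_t=0$. Return a uniformly random iterate $\bar x$ from $x_0,\dots,x_{T-1}$.

Simulations scheduled at nonpositive times are performed together in $H$ initial rounds. Transfers scheduled at such times go from $x_0$ to $x_0$ and are skipped.

## 4 Theoretical Guarantee

Our last assumption collects the usual conditions of non-convex stochastic optimization and a continuity condition on backpropagation.

**Assumption 4 (Objective and Sample Gradients).** The gradient of $F$ is $L$-Lipschitz, $F(x_0)-\inf F\le\Delta$, and $\mathbb E\nabla\hat F=\nabla F$. For some $M\ge0$ and $\bar L\in[L,\infty]$,
$$\|\nabla\hat F(x,\xi)-\nabla F(x)\|_2^2\le M,\qquad \|\nabla\hat F(x,\xi)-\nabla\hat F(x',\xi)\|_2\le\bar L|x-x'|.$$
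Moreover, $|\Gamma(z,x,\xi)-\nabla\hat F(x,\xi)|\le\Lambda_x(\xi)\,|z-S(x)|_\infty$ for all $z$, where $\|\Lambda_x\|_2\le\Lambda$.

The choice $\bar L=\infty$ imposes no mean-square smoothness. Only $\log\log\Lambda$ enters our bound, so $\Lambda$ may be exponential in $H$. Define
$$V=\min\Big\{1+\frac M{\epsilon^2},\ \frac{\bar L^2}{L^2}\Big\},\qquad \nu=\frac{\kappa G\epsilon}{L}\,V^{1/q}.$$

**Theorem 1 (Upper Bound).** *Suppose that Assumptions 1–4 hold and $\epsilon^2\le L\Delta$. With the parameters of Appendix B, Algorithm 2 achieves $\mathbb E|\nabla F(\bar x)|\le\epsilon$ in at most*
$$H+C\,\frac{L\Delta}{\epsilon^2}\,(1+\sqrt\nu)\,\log^{3/2}(2HV)\,\log\log\Big(16HV+\frac{\Lambda G}L\Big)$$
*rounds. The number of queries per round is polynomial in $H$ and $1+M/\epsilon^2$, and does not depend on the dimensions.*

**Theorem 2 (Lower Bound).** *Fix $q,H,\kappa,G,L,\bar L,M,\Delta,\epsilon$ with $L\Delta\ge C\epsilon^2$ and $H\ge C_q\log(2V)$. Fix any limit $Q$ on the number of queries per round. In sufficiently large dimension, every randomized algorithm that achieves $\mathbb E|\nabla F(\bar x)|\le\epsilon$ on all problems satisfying Assumptions 1–4 needs at least*
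$$c_q\,\frac{L\Delta}{\epsilon^2}\,\min\Big\{H,\ 1+\frac{\sqrt\nu}{\log^{1/8}(2V)}\Big\}$$
*rounds. This already holds with $\Lambda G/L$ polynomial in $H$, $V$ and $L\Delta/\epsilon^2$, and with dimension polynomial in these quantities and $\log Q$.*

The proofs are in Appendices B and C. Ordinary SGD uses $O(HL\Delta/\epsilon^2)$ rounds. The better of it and Algorithm 2 is therefore optimal up to logarithmic factors whenever $H\le L\Delta/\epsilon^2$.

The hard instance is an Euler scheme with unit step size and scalar Gaussian noise. Its coefficients have universal Lipschitz constants in the state. The lower bound covers every estimator built from evaluations of the simulator, including multilevel and delayed ones.

| Method | Parallel complexity |
|---|---|
| Naive SGD, or MLMC + SGD | $H\epsilon^{-2}$ |
| Delayed MLMC [1], if level difference $\ell$ is $O(2^{-d\ell})$-smooth | $H^{\max\{1-d,0\}}\epsilon^{-2}$ |
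| Algorithm 2, $\bar L=\infty$ | $\epsilon^{-2}+\sqrt\kappa\,M^{1/(2q)}\epsilon^{-3/2-1/q}$ |
| Algorithm 2, $\bar L=O(L)$ | $\epsilon^{-2}+\sqrt\kappa\,\epsilon^{-3/2}$ |

*Table 1: Rounds needed to reach an $\epsilon$-stationary point, for $L,\Delta,G$ of order one and $M\ge\epsilon^2$. Logarithms and the initial simulation are omitted. The second row uses a black-box simulator with $2^\ell$ steps at level $\ell$. The last two rows are optimal under Assumptions 1–4 whenever they are below the first.*

For $q=2$, the third row is $\epsilon^{-2}(1+\sqrt\kappa M^{1/4})$, whatever the batch size. The improvement from the third row to the fourth comes from the stale gradients in step 3 of Algorithm 2.

## 5 Example: Neural SDEs

Consider $dS=b(t,S,x)\,dt+\sigma(t,S,x)\,dB$ on $[0,\mathcal T]$, and measure $\sigma$ in the Frobenius norm. Suppose that $b$ and $\sigma$ are Lipschitz in the state with constants $L_b$ and $L_\sigma$. Suppose that their state derivatives are Lipschitz with constants $\kappa_b$ and $\kappa_\sigma$. Let $\mu\ge0$ satisfy the usual monotonicity condition
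$$2\langle b(u)-b(v),u-v\rangle+|\sigma(u)-\sigma(v)|^2\le2\mu|u-v|^2 .$$

**Stability and curvature.** Put $\Delta t=\mathcal T/H$. The Euler step $u+b(u)\Delta t+\sigma(u)\Delta B$ is $\gamma$-Lipschitz in mean square, where $\gamma^2=1+2\mu\Delta t+L_b^2\Delta t^2$. The Taylor remainders of the coefficients satisfy
$$\Delta t|\rho_b|\le\min\{2\gamma|e|,\ \Delta t\,\kappa_b|e|^2/2\},\qquad |\rho_\sigma|\le\min\{2L_\sigma|e|,\ \kappa_\sigma|e|^2/2\}.$$
For every vector $w$,
$$\mathbb E\langle Aw,\rho\rangle=\Delta t\langle w+\Delta t\,Db\,w,\rho_b\rangle+\Delta t\langle D\sigma\,w,\rho_\sigma\rangle,\qquad \mathbb E|\rho|^2=\Delta t^2|\rho_b|^2+\Delta t|\rho_\sigma|^2 .$$
Hence the rescaled states $\gamma^{-h}S_h$ satisfy Assumptions 1 and 2 with
$$\kappa=\gamma^H\,\mathcal T(\kappa_b+L_\sigma\kappa_\sigma),\qquad \gamma^H\le\exp(\mu\mathcal T+L_b^2\mathcal T\Delta t/2).$$
This is bounded uniformly over the discretization levels. If $\mu=0$ and $L_b^2\mathcal T\Delta t\le1$, it is linear in the horizon.

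**Sensitivity.** Suppose that the parameter enters only the drift, with Lipschitz constant $L_x$. For the rescaled states, Minkowski's inequality shows that
$$\big(|S_h(x)-S_h(x')|+(H-h)\Delta t\,L_x|x-x'|\big)^2$$
is a supermartingale. The maximal inequality then gives Assumption 3 with $q=2$ and $G=\mathcal TL_x$.

If the diffusion also depends on $x$ in a Lipschitz way, the standard Burkholder–Davis–Gundy and Gronwall estimates apply. They give Assumption 3 for every finite $q$, with $G$ independent of the step size.

**Backpropagation.** Suppose that $b,\sigma,g$ have bounded first and second derivatives. Then $\Gamma$ is a sum of $O(H^2)$ products of at most $H+1$ factors. Each factor is bounded and Lipschitz with constant $O(1+|\Delta B_h|)$. For a fixed model this gives $\log\log\Lambda=O(\log H)$.

## 6 Conclusions

We determined, up to logarithmic factors, the parallel complexity of training smooth simulators that are stable in mean square. It depends on the curvature, on the tail of the sensitivity, and on the gradient variance. It depends on the discretization only through logarithms and one initial simulation.

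Our optimality claim concerns rounds only. The algorithm uses full Jacobians and more work than MLMC, and we have not tested it numerically. The optimal trade-off between work and rounds remains open.

## Appendix A: A Review on Parallel Simulation and Lower Bounds

Newton-type iterations on a whole trajectory go back at least to [8], and [7] surveys the subject. Recent work treats deterministic differential equations [10, 11] and the training of recurrent networks [12]. Warm starts across training steps are suggested in [4]. Accepting a converged prefix and moving on is used in [8, 9].

Continuation with Newton correctors [13] and wavefront scheduling [14] are classical. The descent inequality for normalized SGD is standard [15]. Geometrically delayed gradients are the idea of [1]. Our contributions to the upper bound are the causal choice of initial guesses, its analysis by stopping times, and the use of delay on slow paths.

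The lower bound uses the chain function of [16] and a variant of the smooth gates of [17]. Hiding random directions from parallel queries follows [18, 19]. Separating consecutive links of a chain by a delay is familiar from decentralized optimization [20], where the network imposes the delay. Here the delay must be produced by smooth and stable dynamics, and multiplicative noise lengthens it.

## Appendix B: Theoretical Analysis of the Algorithm

For a certified prefix $(z,\tau)$, let $\bar z$ be its continuation by exact steps after time $\tau$. We first show that a certified prefix is close to the true path.

**Lemma 3 (Error of a Certified Prefix).** *Under Assumption 1, $\big\||\bar z-S(x)|_\infty\big\|_2\le H^{3/2}\eta$.*

*Proof.* Both paths are adapted, and $\xi_h$ is independent of $\mathcal F_{h-1}$. Hence
$$\|\bar z_h-S_h\|_2\le\|\bar z_{h-1}-S_{h-1}\|_2+\eta\le H\eta .$$
Bound the squared maximum by the sum of the squares. ∎

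Next we study one phase of one row. Fix an integer $W\in[1,H]$ and put
$$u_0=2^{-16},\qquad u_{j+1}=u_j^{5/4},\qquad r_j=\frac{u_jH}{W\kappa},\qquad r=r_0 .$$
Let $\tau$ and $\tau'$ be the fronts before and after the phase, and let $\bar z$ continue the old prefix. Let $\theta$ be the minimum of $\tau+W$, $H$, and the first $h>\tau$ with $|y_h^0-\bar z_h|>r$.

We call the phase *unlucky* if $\tau'<\theta$. A row that is already complete is never unlucky.

**Lemma 4 (Progress in One Phase).** *Suppose that Assumptions 1 and 2 hold and $r_J\le\eta/(4\sqrt H)$. Then $\mathbb P(\tau'<\theta\mid\mathcal F_\tau)\le1/2$. Consequently, any $s$ given consecutive phases of a row are all unlucky with probability at most $2^{-s}$.*

*Proof.* Put $e^j_h=\bar z_h-y^j_h$, so that $e^j_\tau=0$. The Newton recursion gives
$$e_h^{j+1}=Ae^{j+1}_{h-1}+\rho,$$
where $A$ and $\rho$ are as in Assumption 2 with $u=y^j_{h-1}$ and $e=e^j_{h-1}$. Assumption 1 and Fatou's lemma give $\mathbb E|Aw|^2\le|w|^2$ for every fixed $w$.

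Define the stopping times
$$\theta_0=\theta,\qquad \theta_{j+1}=\theta_j\wedge\min\{h>\tau:|e_h^{j+1}|>r_{j+1}\}.$$
The event $\{\tau<h\le\theta_{j+1}\}$ belongs to $\mathcal F_{h-1}$. On it, both $|e^j_{h-1}|$ and $|e^{j+1}_{h-1}|$ are at most $r_j$. Expanding the square and using Assumption 2, we get on this event
$$\mathbb E\big[|e_h^{j+1}|^2\mid\mathcal F_{h-1}\big]\le|e_{h-1}^{j+1}|^2+\frac{2\kappa}Hr_j^3 .$$
There are at most $W$ such steps, so
$$\mathbb E\big[|e^{j+1}_{\theta_{j+1}}|^2\mid\mathcal F_\tau\big]\le2u_jr_j^2 .$$
Markov's inequality now gives
$$\mathbb P(\theta_{j+1}<\theta_j\mid\mathcal F_\tau)\le\frac{2u_jr_j^2}{r_{j+1}^2}=2\sqrt{u_j}.$$
Since $u_j\le2^{-16-4j}$, summing over $j$ yields $\mathbb P(\theta_J<\theta\mid\mathcal F_\tau)\le1/4$.

For $\tau<h<\theta_J$, the residual satisfies
$$|y^J_h-\Phi_h(y^J_{h-1})|\le r_J+|\Phi_h(\bar z_{h-1})-\Phi_h(y^J_{h-1})| .$$
On $\{\tau<h\le\theta_J\}\in\mathcal F_{h-1}$, the last term has conditional second moment at most $r_J^2$. It exceeds $\eta/2$ for some such $h$ with conditional probability at most $4Hr_J^2/\eta^2\le1/4$. Outside these two exceptional events, no residual before $\theta$ exceeds $\eta$. This proves the first claim.

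Both $\tau'$ and $\theta$ are stopping times, so $\{\tau'<\theta\}\in\mathcal F_{\tau'}$. The next phase starts at $\tau'$. Conditioning successively proves the second claim. ∎

Thus a second-moment assumption yields an exponential tail for the number of restarts. This lets us control all rows at once.

**Proposition 5 (Cost of a Transfer).** *Suppose that Assumptions 1–3 hold. Let $R>0$ satisfy $R\ge G|x-x'|$, let $0<\beta<1$, and let $\eta\le cR\beta^2H^{-5}$. Put*
$$K=\max\Big\{1,\Big\lceil\sqrt{\kappa R\beta^{-1/q}}\Big\rceil\Big\}.$$
*Algorithm 1 can be run with $O(K^2\beta^{-2/q})$ rows and*
$$O\big(K\log(2H/\beta)\log\log(R/\eta)\big)$$
*rounds so that, for every certified input prefix,*
$$\mathbb P(\text{the input is complete and the output is not})\le2\beta .$$

*Proof.* Each phase advances every incomplete row by at least one step. If $K\ge H$, then $\bar k=J=1$ and $P=H$ suffice. We therefore assume $K<H$.

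*Parameters.* Put $\lambda=\beta^{-1/q}$. Increasing $\kappa$ preserves Assumption 2, so we may assume $K^2=\kappa R\lambda$. Take $W=\lceil H/K\rceil$. Then
$$\frac{u_0\lambda R}{2K}\le r\le\frac{u_0\lambda R}{K}.$$
The condition of Lemma 4 holds with $J=O(\log\log(R/\eta))$. Choose
$$\bar k=\lceil CK^2\beta^{-2/q}\rceil,\qquad K'=1+16K/u_0,\qquad s=\lceil C\log(2H/\beta)\rceil,\qquad P=s(K+K').$$
The constants in $\bar k$, in $s$, and in the bound on $\eta$ are fixed in this order.

*Four good events.* Let $d_k=|S(x^k)-S(x^{k-1})|_\infty$.

(a) *We have $\sum_kd_k\le2\lambda R$, except with probability $\beta$.* This is immediate for $q=\infty$. Otherwise, for any event $E$ of probability $p$, Assumption 3 gives
$$\mathbb E[d_k1_E]\le\frac R{\bar k}\int_0^pv^{-1/q}\,dv\le\frac{2R}{\bar k}\,p^{1-1/q}.$$
Take $E=\{\sum_kd_k>2\lambda R\}$ and sum over $k$. We obtain $\lambda p\le p^{1-1/q}$, so $p\le\beta$.

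(b) *We have $\max_kd_k\le r/4$, except with probability $\beta/3$.* The number $\lambda'=\bar kr/(4R)$ satisfies $\lambda'^2\ge3\bar k\beta^{-2/q}$. By Assumption 3 and $q\ge2$, the failure probability is at most $\bar k\lambda'^{-q}\le\beta/3$.

(c) *At the start of every phase, every row satisfies $|\bar z^k-S(x^k)|_\infty\le r/4$, except with probability $\beta/3$.* By Lemma 3, the failure probability is at most $16(\bar k+1)PH^3\eta^2/r^2$. This is at most $\beta/3$, because $\bar k,P=O(H^2/\beta)$ and $r\ge u_0R/(2H)$.

(d) *No row has $s$ consecutive unlucky phases, except with probability $\beta/3$.* By Lemma 4, the failure probability is at most $\bar kP2^{-s}\le\beta/3$.

*The wavefront.* Suppose that (a)–(d) hold and that row $0$ is complete. The rest of the argument is deterministic.

Choose $0=k_0<k_1<\dots<k_{j^*}=\bar k$ greedily, ending a block as soon as the sum of its $d_k$ exceeds $r/4$. By (b), each block has sum at most $r/2$. By (a), $j^*\le1+8\lambda R/r\le K'$.

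We claim that after $s(i+j)$ phases, row $k_j$ has front at least $\min\{iW,H\}$. This is clear if $i=0$ or $j=0$. Otherwise we use induction on $i+j$. After $s(i+j-1)$ phases, row $k_{j-1}$ has reached $\min\{iW,H\}$, and row $k_j$ has reached $\min\{(i-1)W,H\}$.

Consider any of the next $s$ phases of row $k_j$. For $\tau<h\le\min\{iW,H\}$, its guess $y_h^0$ comes from a row with index in $[k_{j-1},k_j)$. By (c),
$$|y^0_h-\bar z^{k_j}_h|\le r/4+r/2+r/4=r .$$
Hence $\theta\ge\min\{iW,H\}$. By (d), one of these phases is not unlucky, which proves the claim.

Taking $i=K$ and $j=j^*$ shows that the output is complete. ∎

We can now prove the upper bound.

**Proof of Theorem 1.** Choose
$$\alpha=\frac\epsilon{2L},\qquad T=\Big\lceil\frac{8L\Delta}{\epsilon^2}\Big\rceil,\qquad N=\Big\lceil1+\frac{64M}{\epsilon^2}\Big\rceil .$$
Run transfer $i$ as in Proposition 5, with
$$R_i=2^iG\alpha,\qquad \beta_i=\frac{4^{-i}}{10^4I^2V}.$$
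This is permitted because $|x_t^{(i+1)}-x_t^{(i)}|\le2^i\alpha$. Use the common tolerance
$$\eta=\min\Big\{\min_icR_i\beta_i^2H^{-5},\ \frac{\epsilon}{16(I+1)\Lambda H^{3/2}}\Big\}.$$

*Rounds.* Since $q\ge2$, transfer $i$ has $K\le1+10\cdot2^i\sqrt{I\nu}$. It has $2^{i-1}$ iterations available when $i\ge1$, and one iteration when $i=0$. Also $\log(2H/\beta_i)=O(\log(2HV))$, and $R_i/\eta$ is at most $1+\Lambda G/L$ times a polynomial in $HV$. All transfers therefore end on schedule if each iteration lasts
$$C(1+\sqrt\nu)\log^{3/2}(2HV)\log\log(16HV+\Lambda G/L)$$
rounds. Each sequential simulation has $2^{I-1}\ge H$ iterations available.

At most $2^IN$ samples are in progress at once. Each uses $O(H^3/\beta_{I-1})$ queries per round, which gives the stated polynomial bound.

*Gradient error.* The samples of iteration $t$ are independent of $x_0,\dots,x_t$. Condition on these iterates and consider one sample. For the analysis, let all of its transfers run even after a failure. This does not change the output.

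The sample then has $I+1$ certified prefixes. By Lemma 3 and the Cauchy–Schwarz inequality, replacing $\Gamma$ by the exact sample gradient at the same parameter costs at most
$$(I+1)\Lambda H^{3/2}\eta\le\epsilon/16$$
in expectation.

By Proposition 5, transfer $i$ is the first to fail with probability at most $2\beta_i$. In that case the parameter used is $x_t^{(i+1)}$, which is within $2^i\epsilon/L$ of $x_t$. Assumption 4 gives
$$\|\nabla\hat F(x_t^{(i+1)},\xi)-\nabla\hat F(x_t,\xi)\|_2\le\min\{2^i\epsilon\bar L/L,\ 2\sqrt M+2^i\epsilon\}\le3\cdot2^i\epsilon\sqrt V .$$
By Cauchy–Schwarz again, the expected error caused by staleness is at most
$$\sum_{i=0}^{I-1}3\cdot2^i\epsilon\sqrt V\sqrt{2\beta_i}=\frac{3\sqrt2}{100}\,\epsilon\le\frac\epsilon{16}.$$
The average of the $N$ exact sample gradients at $x_t$ has expected error at most $\sqrt{M/N}\le\epsilon/8$. Altogether,
$$\mathbb E|g_t-\nabla F(x_t)|\le\epsilon/4 .$$

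*Descent.* Smoothness of $F$ gives
$$F(x_{t+1})\le F(x_t)-\alpha|\nabla F(x_t)|+2\alpha|g_t-\nabla F(x_t)|+L\alpha^2/2 .$$
Summing over $t$ and taking expectations, we conclude that
$$\mathbb E|\nabla F(\bar x)|\le\frac\Delta{\alpha T}+\frac\epsilon2+\frac{L\alpha}2\le\epsilon .\qquad∎$$

**Remark (Combination with MLMC).** The proof approximates each sample gradient separately. It therefore also applies to an MLMC estimator whose levels all satisfy Assumptions 1–4 with the same constants. It suffices to divide each $\beta_i$ by $4(\ell_{\max}+1)^2$ and the second term in $\eta$ by $2(\ell_{\max}+1)$. This changes only the logarithmic factors.

## Appendix C: Theoretical Analysis of the Lower Bound

The objective is a chain of $T\asymp L\Delta/\epsilon^2$ links. To learn the next link, the algorithm must follow a signal through $K$ hidden rotations inside the simulator. Stability and curvature allow $K^2$ to be proportional to the amplitude of the signal. Multiplicative noise makes this amplitude large on a rare event.

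### C.1 Building Blocks

Fix a smooth function $\varsigma$ on $[0,\infty)$ with $\varsigma(t)=t$ on $[0,1]$, $0\le\varsigma'\le1$, and $\varsigma'=0$ on $[2,\infty)$. Define the clipping map
$$\pi_B(u)=B\,\varsigma(|u|/B)\,u/|u| .$$
It is $1$-Lipschitz and is the identity on the ball of radius $B$. Its values have norm at most $2B$, and its Jacobian is $(C/B)$-Lipschitz.

**Lemma 6 (Stable Rotation with a Dead Zone).** *There are a constant $c_0$ and a smooth flow $\varphi_t$ on $\mathbb R^2=\mathbb C$ with the following properties for $t\ge0$.*

1. *The map $\varphi_t$ is $1$-Lipschitz, and its Jacobian is $Ct$-Lipschitz.*
2. *It is the identity on the unit disc.*
3. *If $|z|\ge4+c_0t$, then $\varphi_t(z)=e^{\mathrm it}(|z|-c_0t)\,z/|z|$.*

*Proof.* Choose a smooth function $\chi_1$ that is $0$ on $[0,2]$ and $1$ on $[3,\infty)$. Choose a smooth nondecreasing function $\chi_2$ that is $0$ on $[0,1]$ and $1$ on $[4,\infty)$, with $\chi_2'>0$ on $[2,3]$. Let $\varphi_t$ be the flow of
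$$X(z)=\mathrm i\,\chi_1(|z|)\,z-c_0\,\chi_2(|z|)\,z/|z| .$$

The Jacobian of the first term is skew-symmetric outside the annulus $2\le|z|\le3$, and is bounded on it. The Jacobian of $\chi_2(|z|)z/|z|$ is symmetric, with eigenvalues $\chi_2'(|z|)$ and $\chi_2(|z|)/|z|$. These are nonnegative everywhere and bounded away from zero on the annulus.

For large $c_0$ we thus have $DX+DX^\top\preceq0$, so the flow is nonexpansive. Since $D^2X$ is bounded, the variational equation gives the Lipschitz bound on the Jacobian. The other two properties follow from the form of $X$ on $|z|\le1$ and on $|z|\ge4$. ∎

**Lemma 7 (Rare Amplification).** *Let $q<\infty$, and let the $\xi_h$ be standard normal. Put $\mathsf m_h=(1+\xi_h)/(\mathbb E|1+\xi_h|^q)^{1/q}$, and let $\Xi$ be a product of $H_0$ such factors. There is $\mu_q>0$ such that, for $H_0\ge C_q$ and $\Theta=e^{\mu_qH_0}$,*
$$\mathbb P(\Theta\le|\Xi|\le C_q\Theta)\ge c_q\Theta^{-q}H_0^{-1/2}.$$

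*Proof.* Use the classical tilted law $d\mathbb P^*=|\Xi|^q\,d\mathbb P$. Under it, the variables $\log|\mathsf m_h|$ are i.i.d., with positive variance and a finite third absolute moment. Their mean $\mu_q=\mathbb E[|\mathsf m_h|^q\log|\mathsf m_h|]$ is positive by Jensen's inequality.

The Berry–Esseen theorem has error $O_q(H_0^{-1/2})$. For a sufficiently large constant $w_q$ and all large $H_0$, it therefore gives
$$\mathbb P^*(0\le\log|\Xi|-\mu_qH_0\le w_q)\ge H_0^{-1/2}.$$
On this event the density is at most $e^{qw_q}\Theta^q$, which proves the claim. ∎

Next we recall the chain function of [16]. Let $\Psi(t)=0$ for $t\le1/2$, and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Upsilon(t)=\sqrt e\int_{-\infty}^te^{-v^2/2}dv$. Both functions are smooth and bounded, with bounded first and second derivatives. With $y_0=1$, define
$$\ell^\vartheta(o,y)=\Psi(\vartheta-o)\Upsilon(-y)-\Psi(\vartheta+o)\Upsilon(y),\qquad f(y)=\sum_{j=1}^T\ell^0(y_{j-1},y_j).$$

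**Lemma 8 (Chain Function; [16, Lemmas 2 and 3]).** *We have $f(0)-\inf f\le12T$ and $|\nabla f|\le23\sqrt T$, and $\nabla f$ is $C$-Lipschitz. If $|y_T|<1$, then some $j$ satisfies $|y_j|<1$ and $|\partial_jf(y)|>1$.*

As in [17], only the leading link will be random. Take a smooth $\psi:\mathbb R\to[0,1]$ that is $0$ for $|t|\le1/4$ and $1$ for $|t|\ge1/2$. Put
$$\omega_j(y)=\prod_{k=j}^T(1-\psi(y_k)),\qquad f^*(y)=\sum_{j=1}^T\omega_j(y)\,\ell^0(y_{j-1},y_j).$$

**Lemma 9 (Leading Link).** *The gradient and the Hessian of $f^*$ have norm at most $C$, uniformly in $T$.*

*Proof.* Term $j$ and all its derivatives vanish unless $|y_{j-1}|>1/2$ and $|y_k|<1/2$ for every $k\ge j$. At most one $j$ has this property. It therefore suffices to bound the first two derivatives of $\omega_j$.

Write $\psi_k=\psi(y_k)$, and let all indices range from $j$ to $T$. Since $\psi\ge0$, we have $\psi'^2\le2\|\psi''\|_\infty\psi$. Hence
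$$|\nabla\omega_j|^2\le C\sum_k\psi_k\prod_{l\ne k}(1-\psi_l)\le C,$$
because the sum is the probability that exactly one of some independent events occurs. The same argument with exactly two events bounds the Frobenius norm of the off-diagonal part of $\nabla^2\omega_j$. The diagonal entries are at most $\|\psi''\|_\infty$ in absolute value. ∎

### C.2 The Hard Instance

**Scales.** For a large universal constant $C_1$, set
$$x_0=0,\qquad a=\frac{C_1\epsilon}L,\qquad \delta=Ga,\qquad T=\Big\lfloor\frac\Delta{48\epsilon a}\Big\rfloor\ge2 .$$

If $q=\infty$, or if $V$ is below a sufficiently large constant depending on $q$, put $H_0=0$ and $\Xi=\Theta=p=1$. In this case let $\mathcal E$ be the sure event.

Otherwise, let $\mathcal E$ be the event in Lemma 7 and let $p=\mathbb P(\mathcal E)$. Choose $H_0$ as the largest integer for which the lower bound of that lemma is at least $C_2/V$, where $C_2$ is a large universal constant. Then $1/p\le V/C_2$.

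In both cases,
$$H_0\le C_q\log(2V),\qquad \Theta\ge c_qV^{1/q}\log^{-1/4}(2V).\tag{1}$$
By the hypothesis on $H$, we may assume $H_0+1\le H/2$.

Put $c_1=c_0\pi/2$. For a small universal constant $c_2$, define
$$K=\Big\lfloor\min\Big\{\frac H2,\ c_2\sqrt{\kappa\Theta\delta}\Big\}\Big\rfloor,\qquad r=\frac{\Theta\delta}{8(4+c_1)(K+1)} .$$
The clipping radii are $B_1=48\sqrt T$ and $B_2=C_qHB_1\Theta\delta$, with $C_q$ large.

**Hidden directions.** The state space is $\mathbb R^m\oplus\mathbb R^m$, and we identify the parameter space with the first summand. Draw a uniformly random orthonormal family $(v_{j,0})_{1\le j\le T}$ in the first summand. Independently, draw one $(v_{j,k})_{1\le j\le T,\,1\le k\le K}$ in the second.

**Simulator.** The steps are as follows, in order.

1. The first step is $\Phi_1(u,x)=\delta\,\pi_{B_1}(x/a)$.
2. The next $H_0$ steps are $\Phi_h(u)=\mathsf m_hu$. Together they multiply the state by $\Xi$.
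3. If $K\ge1$, there follow stages $k=1,\dots,K$, each of $W=\lfloor H/(2K)\rfloor$ steps. A step of stage $k$ first applies $\pi_{B_2}$. It then applies $z\mapsto r\varphi_{\pi/(2W)}(z/r)$ in each of the $T$ planes with real axis $v_{j,k-1}$ and imaginary axis $v_{j,k}$. It leaves the orthogonal complement of these planes fixed.
4. The remaining steps are the identity.

**Loss.** Put $y_j=\langle v_{j,0},\pi_{B_1}(x/a)\rangle$. For $\xi\in\mathcal E$ and a path $z$, put
$$\vartheta=\frac{c_1Kr}{|\Xi|\delta}\le\frac18,\qquad o_0=1-\vartheta,\qquad o_j=\frac{\langle v_{j,K},\pi_{B_2}(z_H)\rangle}{\Xi\delta}.$$
The loss is
$$g(z,x,\xi)=4\epsilon a\Big[\frac{|x|^2}{4a^2}+\sum_{j=1}^T(1-\omega_j(y))\,\ell^0(y_{j-1},y_j)+\frac{1_{\mathcal E}}p\sum_{j=1}^T\omega_j(y)\,\ell^\vartheta(o_{j-1},y_j)\Big].\tag{2}$$

**Lemma 10 (Validity of the Instance).** *The instance satisfies Assumptions 1–4, with $\Lambda G/L$ polynomial in $H,V,T$. Moreover, $|y_T|<1$ implies $|\nabla F(x)|>2\epsilon$.*

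*Proof.* *Assumptions 1–3.* The first step is constant in the state. The multiplicative steps are linear, and $\mathbb E\mathsf m_h^2\le1$.

The planes of a stage are mutually orthogonal. Each rotation step is therefore nonexpansive, and its Jacobian has Lipschitz constant at most
$$\frac C{Wr}+\frac C{B_2}\le\frac{C'K^2}{H\Theta\delta}\le\frac\kappa H$$
when $c_2$ is small. This gives Assumptions 1 and 2.

The first step is $G$-Lipschitz in $x$, and the running product of the $|\mathsf m_h|^q$ is a martingale of mean one. The maximal inequality gives Assumption 3.

*The objective.* On $\mathcal E$, the true state enters the rotations with norm at most $2B_1|\Xi|\delta\le B_2$. This norm never increases afterward, so $\pi_{B_2}$ is inactive.

The component of the state in $\operatorname{span}(v_{j,0},\dots,v_{j,K})$ enters as $\Xi\delta y_jv_{j,0}$. Its norm does not increase, so $|o_j|\le|y_j|$.

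If $|y_j|\ge1/8$, its initial norm is at least $(4+c_1K)r$. By Lemma 6, each stage then turns it onto the next direction and shortens it by $c_1r$. In this case $o_j=\operatorname{sign}(y_j)(|y_j|-\vartheta)$.

Since $\Psi$ vanishes on $(-\infty,1/2]$ and $\vartheta\le1/8$, we obtain $\Psi(\vartheta\pm o_j)=\Psi(\pm y_j)$ in every case. Consequently,
$$F(x)=4\epsilon a\Big[\frac{|x|^2}{4a^2}+f(y)\Big],\qquad \hat F(x,\xi)=F(x)+4\epsilon a\Big(\frac{1_{\mathcal E}}p-1\Big)f^*(y).$$

*Assumption 4.* By Lemma 8 and the choice of $B_1$, the gradient of $F$ is $(C\epsilon/a)$-Lipschitz. This constant is at most $L$ when $C_1$ is large. The initial gap is at most $48\epsilon aT\le\Delta$.

The sample gradient is unbiased. By Lemma 9, its variance is at most $C\epsilon^2(1/p-1)$, and its squared mean-square Lipschitz constant is at most $L^2+CL^2(1/p-1)$. These are at most $M$ and $\bar L^2$. This is immediate if $p=1$, and otherwise follows from $1/p\le V/C_2$ and $V\ge4$.

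The value of $\Gamma$ depends on the path only when $\xi\in\mathcal E$. Measure states, parameters and the loss in units of $\Theta\delta$, $a$ and $\epsilon a$. In these units:

- the last sum in (2), including its factor $1/p$, has first and second derivatives bounded by a polynomial in $T$ and $V$;
- each rotation step has a Jacobian of norm at most one, which is $O(K)$-Lipschitz;
- the first $H_0+1$ steps contribute a factor of norm at most $C_q$ that does not depend on the path.

The product rule gives $\Lambda\le\mathrm{poly}(H,V,T)\,\epsilon/(\Theta\delta)\le\mathrm{poly}(H,V,T)\,L/G$.

*Large gradient.* Suppose that $|y_T|<1$. If $|x|\le aB_1$, the index $j$ from Lemma 8 satisfies
$$|\langle v_{j,0},\nabla F(x)\rangle|=4\epsilon\,|\partial_jf(y)+y_j/2|>2\epsilon .$$
If $|x|>aB_1$, then $|\nabla F(x)|\ge4\epsilon(B_1/2-23\sqrt T)\ge4\epsilon$. ∎

### C.3 Proof of Theorem 2

List the hidden directions in the order
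$$v_{1,0},\dots,v_{1,K},\ v_{2,0},\dots,v_{2,K},\ \dots,\ v_{T,K},$$
and call them $w_1,\dots,w_D$, where $D=T(K+1)$. We show that a round reveals at most one new direction.

To each query associate the two vectors $\pi_{B_2}(u)/(2B_2)$ and $\pi_{B_1}(x/a)/(2B_1)$, where $u=z_H$ for a query of the loss. Both have norm at most one. Call the query *$t$-blind* if both vectors have inner product at most
$$\zeta=\min\Big\{\frac r{4B_2},\ \frac1{16B_1}\Big\}$$
in absolute value with every $w_i$, $i\ge t$.

The following hold in a neighborhood of a $t$-blind query, for every value of the noise.

- The rotation in the plane of $w_i$ and $w_{i+1}$ is the identity when $i\ge t$. Indeed, the projection of $\pi_{B_2}(u)$ onto this plane has norm less than $r$.
- If $v_{j,0}$ has index at least $t$, then $\psi(y_k)=0$ for all $k\ge j$. These factors drop out of every gate, and term $j$ of the first sum in (2) vanishes.
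- If $j\ge2$ and $v_{j-1,K}$ has index at least $t$, then $|o_{j-1}|+\vartheta<1/2$. Term $j$ of the second sum in (2) therefore vanishes.

Deleting these rotations, factors and terms defines a truncated instance. It depends only on $w_1,\dots,w_t$, and it answers every $t$-blind query correctly.

Consider an algorithm with at most $(T-1)(K+1)$ rounds. Regard its output as a query in round $t^*=(T-1)(K+1)+1$, which is the index of $v_{T,0}$. Run the algorithm with the $t$-th truncated instance answering round $t$.

In this run, the queries of round $t$ depend only on $w_1,\dots,w_{t-1}$ and on the algorithm's own randomness. Given these, each $w_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $m-D$. By concentration on the sphere and a union bound, the probability that some query of some round $t$ is not $t$-blind is at most
$$4QD^2\exp\big(-(m-D)\zeta^2/2\big).$$
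This is at most $1/4$ once $m\ge D+2\zeta^{-2}\log(16QD^2)$.

Outside this event, induction over the rounds shows that the truncated run coincides with the true run. The output then has $|y_T|\le1/8$, so $|\nabla F(\bar x)|>2\epsilon$ by Lemma 10. Averaged over the hidden directions, $\mathbb E|\nabla F(\bar x)|\ge3\epsilon/2$. The algorithm therefore fails on some fixed instance.

A successful algorithm thus needs more than $(T-1)(K+1)$ rounds. Finally, $T-1\ge cL\Delta/\epsilon^2$, and (1) gives
$$K+1\ge c_q\min\Big\{H,\ 1+\frac{\sqrt\nu}{\log^{1/8}(2V)}\Big\}.\qquad∎$$
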